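# Training Can Almost Undo Confidence-Based Remasking in Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-based remasking lowers the entropy of text generated by diffusion language models (DLMs), and the usual remedy is to replace the decoder. We ask whether training alone can remove this bias: which distributions can the unchanged decoder produce when the model is arbitrary? For independent tokens, we show that choosing the training masks by confidence cancels the bias exactly. For every data distribution and vocabulary, some model reproduces the data up to $(1+\ln^2B)/2$ expected wrong tokens per block of length $B$. We then determine the worst-case total variation error of the best model under low-confidence remasking. It is zero for a binary vocabulary and $e^{-\Theta(B)}$ for every fixed larger one. Long blocks, which can collapse the output of a conventionally trained model, therefore allow almost perfect compensation. The compensating model uses the pattern of masks as memory, and its excess diffusion loss per token vanishes. Finally, with any positive amount of Gumbel noise in the ranking, reweighting the training data gives exact compensation.

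## 1 Introduction

Many diffusion language models (DLMs) generate text by drawing a token at each masked position, keeping the most confident draws, and remasking the rest (Chang et al., 2022; Nie et al., 2025). Zhang et al. (2026) separate the effects of training and decoding on the resulting text. Their eight training objectives leave entropy essentially unchanged, while confidence-based remasking reduces it. They prove this reduction for independent tokens and an optimally trained model. Jeon et al. (2026) sharpen it for identically distributed tokens: as the block grows, almost every generated token is the most likely one.

However, "optimally trained" refers to an objective that ignores the decoder. These results do not say whether the decoder is unable to produce the data, or has only been given the wrong model. Flattening the predictions does not help, because the ranking still favors the same tokens. A model also cannot keep private notes between steps, since it sees only the partially decoded sequence.

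We fix the decoder and let the model vary without restriction. Our constructions share one observation: a position that is still masked has lost every competition so far, and the model can use this information. Our contributions are the following.

- For independent tokens, we show that training on masks chosen by confidence makes both confidence-based strategies exact (§4).
- For arbitrary data, we construct a model with a fraction $O(\ln^2B/B)$ of wrong tokens, uniformly in the vocabulary size (§5.1).
- We show that low-confidence remasking with $B\ge2$ can produce every distribution if and only if the vocabulary is binary. Otherwise the worst-case error is $e^{-\Theta(B)}$ (§5.2).
- We show that compensation is compatible with a nearly optimal diffusion loss, and that noise in the ranking removes the obstruction to exactness (§5.3).

## 2 Related work

**Bias of confidence-based decoding.** Hayakawa et al. (2026) identify an implicit temperature in the MaskGIT sampler, and Fang et al. (2026) bound entropy under confidence gating. Zhang et al. (2026) and Jeon et al. (2026) prove the results described above. Che et al. (2026) quantify the tilt toward majority tokens and observe that raising the temperature does not remove it. These works study a given model, and their remedies change the sampler. Webb et al. (2026) study an error that training cannot remove, caused by writing dependent tokens in parallel. Our lower bound applies when only one token is written per step.

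**Training for the decoder.** The closest work is Peng et al. (2025), who derive likelihood bounds for planned decoding, including a loss along the path that reveals the most confident true token first. Kim et al. (2026) train on teacher-forced paths generated by the current model. The objective in §4 takes its form from these two works, and our contribution there is the exactness theorem. Masks that carry information about hidden tokens also appear in the state-dependent schedules of Shi et al. (2024). Amin et al. (2026) give a two-bit example in which a worse predictor exactly repairs the error of parallel decoding.

To our knowledge, the set of distributions that confidence-based remasking can produce has not been studied.

## 3 Preliminaries and a baseline

### 3.1 Models and decoders

Let $\mathcal V$ be a vocabulary of size $V\ge2$, and let $p_{\rm data}$ be a distribution on $\mathcal V^L$. The block length $B$ divides $L$. Superscripts index positions, and logarithms are natural.

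A *state* is a partially masked sequence $s$. A *model* $f$ assigns a distribution $f_i(\cdot\mid s)$ on $\mathcal V$ to each masked position $i$ of each state. It is deterministic, and its predictions need not be conditionals of one joint distribution. The standard objective is

$$\mathcal L_{\rm DLM}(f)=-\mathbb E\Big[\frac1t\sum_i\mathbf 1[x_t^i=\texttt{MASK}]\ln f_i(x_0^i\mid x_t)\Big],$$

where $x_0\sim p_{\rm data}$, $t$ is uniform on $(0,1)$, and $x_t$ masks each token independently with probability $t$. The conditional marginals of the data minimize it. We call this model the *standard optimum*.

At each step, the decoder independently draws $y^i\sim f_i(\cdot\mid s)$ at the masked positions of the first unfinished block. The *confidence* of a draw is $f_i(y^i\mid s)$. We consider the two strategies analyzed by Zhang et al. (2026).

- **Low-confidence remasking** commits the $B/N$ most confident draws, where $N$ is the target number of steps per block.
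- **Dynamic low-confidence remasking** also commits every draw whose confidence exceeds $\tau$. If fewer than $B/N$ masks remain, it commits them all.

Ties go to the leftmost position. The first strategy is the case $\tau=1$ of the second, and we write $p_f$ for the output distribution of either. Outside Theorem 1, we take $N=B$ and $\tau\in[3/4,1]$. This includes the experimental settings of Zhang et al.

### 3.2 Metrics for comparing distributions

- **Entropy** $\mathcal H(p)$ is the Shannon entropy of $p$ divided by $L$.
- **Mismatch rate** $\bar d(p,p')$ is the least expected fraction of differing positions over all couplings of $p$ and $p'$.
- **Worst-case error** measures, in total variation, the bias on one block that no model can remove:

$$\varepsilon(V,B)=\sup_{p_{\rm data}\text{ on }\mathcal V^B}\ \inf_f\ \mathrm{TV}(p_f,p_{\rm data}).$$

### 3.3 Imitating an autoregressive model

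A first attempt is to predict the true next-token distribution at the leftmost mask and the uniform distribution elsewhere. This works for tokens of probability at least $1/V$. Rarer tokens lose to the uniform draws. They can carry almost all the mass, as when one token is slightly more likely than $1/V$ and all others are slightly less likely. A general solution must therefore make use of the competing positions.

## 4 Compensation on independent data

### 4.1 Training objective

Given a model $\bar f$ and a clean sequence $x$, run the decoder with every draw $y^i$ replaced by $x^i$. This produces a path of states $\Gamma(\bar f,x)$ that ends at $x$. Define

$$\mathcal L_{\rm path}(f;\bar f)=-\mathbb E_{x\sim p_{\rm data}}\sum_{s\in\Gamma(\bar f,x)}\ \sum_{i}\ln f_i(x^i\mid s),$$

where $i$ ranges over the masks in the current block of $s$. A model $f$ is *self-consistent* if it minimizes $\mathcal L_{\rm path}(\cdot\,;f)$. In other words, it is optimally trained on its own masks.

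### 4.2 Results

**Theorem 1 (Informal).** *Self-consistent models exist. If the tokens of the data are independent, each of them generates exactly $p_{\rm data}$, for any block length, number of steps and threshold.*

The formal statement and proof are in Appendix A. The assumption on the data is the one under which Zhang et al. prove entropy reduction.

For example, take two independent tokens, each equal to $a$ with probability $0.6$ and to $b$ otherwise. With $B=N=2$ and $\tau=1$, the standard optimum generates $b$ with frequency $0.28$. The self-consistent model makes the same first prediction. At the state $(\texttt{MASK},a)$, however, it predicts $b$ with certainty, because an $a$ on the left would have won. It does the same at $(b,\texttt{MASK})$. The outputs $aa,ab,ba,bb$ then have the correct probabilities $0.36,0.24,0.24,0.16$.

## 5 Analyses on dependent data

The argument above uses the true tokens as stand-ins for independent draws, so it does not extend to dependent data. We now ask what the best possible model achieves.

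### 5.1 Token-level error

**Theorem 2 (Informal).** *For every vocabulary and data distribution, some model's output can be coupled with a true sample so that they differ in at most $(1+\ln^2B)/2$ positions per block on average.*

Appendix C gives the proof. For a fixed vocabulary, the entropy gap consequently vanishes as $B\to\infty$.

The construction repeatedly assigns confidence to the token with the most unexplained probability. If every position ends up assigning a substantial share of its probability, some assigned token is almost certainly drawn. Otherwise, some position has a nearly flat unexplained distribution and can supply most of the remainder. With $k$ masks left, the error is $O(\ln k/k)$.

### 5.2 Sequence-level error

Theorem 2 permits errors in the last few steps of every block. These can be almost eliminated, but in general not entirely.

**Theorem 3 (Informal).** *With a binary vocabulary, low-confidence remasking can generate every distribution exactly. For every fixed $V\ge3$, both strategies satisfy $\varepsilon(V,B)>0$ for all $B\ge2$, and*

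$$\varepsilon(V,B)=e^{-\Theta(B)}\qquad(B\to\infty).$$

Appendix D gives the formal statement and proof. The two bounds have different sources.

- **Lower bound.** The hard distribution repeats one token $B$ times. That token is almost uniform, with one value slightly rarer than the others. Matching it forces a single position to generate all the common values. This position then has too little confidence left for the rare value to beat the common draws elsewhere.
- **Upper bound.** The model settles the last tokens of the block while many positions still compete, and stores them in the pattern of masks. A memory cell is a group of $V$ positions with one mask, placed at the checksum of the group. The hidden token can be read from the state, so the model is free to record a bit by filling the mask or leaving it.

### 5.3 Other consequences

**Compensation costs little diffusion loss.** The states used by our construction are rare under random masking. The model can follow the standard optimum almost everywhere else.

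**Corollary 1 (Informal).** *Fix $V$ and let $L=B$. For any data and any target $\mu$, some model has excess diffusion loss $O(\ln B/\sqrt B)$ per token and generates $\mu$ up to total variation $2/B$.*

The target may be the data, a single sequence, or the uniform distribution. A nearly optimal loss per token therefore says nothing, in the worst case, about the entropy of the output.

**Noise restores exactness.** MaskGIT adds Gumbel noise to the log-confidences before ranking them (see Hayakawa et al., 2026). This makes the output of the standard optimum a continuous function of the training distribution.

**Theorem 4 (Informal).** *At any positive noise level, with one token committed per step, every distribution is the exact output of the standard optimum for some reweighting of itself.*

The proofs are in Appendices D.5 and E.

## 6 Conclusion and discussion

The entropy reduction of confidence-based remasking arises from pairing this decoder with the standard optimum. The decoder itself can produce every independent distribution exactly and, with long blocks, every distribution approximately. Block length plays opposite roles in the two settings. More competing positions strengthen the bias of the standard optimum, while giving a compensating model more randomness and more memory.

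## 7 Limitation and future work

Our results concern unrestricted models at the population level, and we report no experiments. Theorems 2–4 do not supply efficient training algorithms. The upper bound in Theorem 3 requires $B$ to exceed a polynomial in $V$, so it does not cover current language vocabularies at practical block lengths. Its lower bound is numerically tiny for large $V$, and the two exponents differ in their dependence on $V$. We do not know whether $\sup_V\varepsilon(V,B)\to0$, or whether the factor $\ln^2B$ in Theorem 2 is needed.

## A Proof of exactness on independent data

**Theorem 1.** *Fix $B$, a divisor $N$ of $B$, and $\tau\in[0,1]$. A self-consistent model exists for every $p_{\rm data}$. If $p_{\rm data}(x)=\prod_ip^i_{\rm data}(x^i)$, then $p_f=p_{\rm data}$ for every self-consistent $f$.*

*Proof.* Let $X\sim p_{\rm data}$, and let $E_s$ be the event $s\in\Gamma(f,X)$. The loss separates over states and positions. Thus $f$ is self-consistent exactly when

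$$f_i(v\mid s)=\Pr(X^i=v\mid E_s)\tag{1}$$

whenever $\Pr(E_s)>0$ and $i$ is masked in the current block. The event $E_s$ depends only on predictions at states with fewer revealed tokens. Hence (1) defines a model recursively, which proves existence.

We first show that a state determines the path leading to it. Suppose a path visits $r$ and later $s$. Every token committed from $r$ is visible in $s$, and removing losing positions from a competition does not change its outcome. The move from $r$ can therefore be found by applying the selection rule only to those competing tokens that are visible in $s$. Induction from the fully masked state recovers the path.

Now assume independence. We claim that the masked tokens remain independent given $E_s$. This holds initially. Consider a possible move $s\to s'$ that commits the positions in $C$. Given $E_s$, this move occurs exactly when both of the following hold:

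- $X^i=s'^{\,i}$ for each $i\in C$.
- At every other competing position $j$, the token $X^j$ has confidence at most $\tau$ and ranks behind all the committed tokens.

Since $s'$ is fixed, these are separate conditions on separate coordinates. Conditioning on them preserves independence. As $s$ is the only predecessor of $s'$, the claim follows for $E_{s'}$.

By the claim and (1), the competing true tokens given $E_s$ have the same joint law as the decoder's draws at $s$. The two processes thus have the same transition probabilities, and visit each state with the same probability. The path $\Gamma(f,X)$ ends at $X$, so $p_f=p_{\rm data}$. ∎

## B Tools for dependent data

### B.1 Coupled runs

We draw $X\sim p_{\rm data}$ and build a model and a random path together, by induction on the number of revealed tokens. Let $\rho_s$ be the law of $X$ given that the path visits $s$. We choose the predictions at $s$, together with a coupling of $X\sim\rho_s$ and the decoder's next move. The path then moves according to this coupling given $X$, using fresh randomness.

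The predictions depend on the law $\rho_s$, never on the realization of $X$. Given a visit to $s$, the next move has the decoder's law. By induction, the path and the decoder visit every state with equal probability. The final state $Y$ therefore has law $p_f$ and is coupled to $X$. This holds even when different paths meet at one state.

### B.2 Offer lists

An *offer list* is a sequence of distinct position–token pairs $(i_t,v_t)$ with confidences $c_1\ge c_2\ge\dots\ge1/V$. Each masked position has at most $V-1$ offers, of total confidence at most one.

To run the list, each position independently draws one of its offers, with probability equal to that offer's confidence, or draws nothing. The earliest drawn offer is *accepted*. If none is drawn, the list *misses*. An offer is *reached* if no earlier offer is drawn.

Let $F_j$ be one minus the total confidence of the offers at $j$ that precede offer $t$. Then offer $t$ is reached with probability $\prod_jF_j$ and accepted with probability $c_t\prod_{j\ne i_t}F_j$.

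**Lemma 1.** *Suppose at most one offer has confidence at least $3/4$, and let $\eta>0$. There are predictions and a coupling under which, outside an event of probability at most $\eta$, the decoder commits exactly the accepted offer whenever there is one.*

*Proof.* Choose $1/(V-1)>b_1>b_2>\dots>1/V$ and a small $\lambda>0$. Give offer $t$ the probability $(1-\lambda)c_t+\lambda b_t$. These numbers strictly decrease, exceed $1/V$, and sum to less than one at each position. Spread the remaining probability evenly over the tokens not offered, each of which receives at most $1/V$.

The earliest drawn offer is now the most confident draw. For small $\lambda$, only the first offer can exceed $\tau$, so nothing else is committed. The law of the drawn offers converges to that of the list as $\lambda\to0$. ∎

We couple a list to $X$ one offer at a time. Offer $t$ is *covered* if

$$\Pr(X^{i_t}=v_t,\ t\text{ is reached})\ge c_t\prod_{j\ne i_t}F_j.$$

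We then choose its acceptance event inside $\{X^{i_t}=v_t,\ t\text{ is reached}\}$, splitting atoms with auxiliary randomness. An accepted covered offer is always correct.

If each position has at most one offer, the condition reads $\Pr(X^{i_t}=v_t\mid t\text{ is reached})\ge c_t$. In such a list, offering the conditionally most likely token at confidence $1/V$ is always covered. We call this a *plain offer*.

## C Proof of the token-level bound

**Theorem 2.** *Let $\delta=(1+\ln^2B)/(2B)$. For every $V$ and $p_{\rm data}$, some model satisfies*

$$\bar d(p_f,p_{\rm data})\le\delta,\qquad|\mathcal H(p_f)-\mathcal H(p_{\rm data})|\le h(\delta)+\delta\ln V,$$

*where $h$ is the binary entropy function.*

**Lemma 2.** *For any law of $X$ on $k\ge2$ masked positions, there are a list with confidences at most $1/2$ and a coupling such that the probability of a miss or a wrong acceptance is at most*

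$$e_k:=\max_{0\le F\le1}\min\{F^k,1-F\}.$$

*Proof.* We build the list from the front. Let $\rho(x)$ be the probability that $X=x$ and no offer so far is accepted. Its total mass is $\prod_jF_j$. Write $g_i=\prod_{j\ne i}F_j$. The *demand* of $(i,v)$ is $\rho(x^i=v)/g_i$, and the pair is *eligible* if it has not been offered and $F_i>1/2$.

Put $c_0=1/2$. While some eligible pair has demand at least $1/V$, append one of largest demand $D_t$, with confidence $c_t=\min\{c_{t-1},D_t\}$. Every such offer is covered. All $F_i$ stay positive, and each position receives at most $\lceil V/2\rceil\le V-1$ offers.

When this process ends, choose $i$ maximizing $F_i$, and write $F=F_i$ and $g=g_i$. The current list fails only by missing, with probability at most $F^k$. It remains to find a list that fails with probability at most $1-F$.

**Case 1: $F\le1/2$.** The current list suffices, since $F^k\le1-F$.

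**Case 2: $F>1/2$.** Let $u$ be the number of offers at $i$. The demands at a position without offers sum to one, so $u\ge1$. Also $u\le V(1-F)$.

Consider an offer $(i,v)$ with confidence $c_t\le1-F<c_0$. Let $t_0$ be the first index with $c_{t_0}=c_t$. Then $c_t=D_{t_0}$, and $(i,v)$ was eligible at time $t_0$. Its residual mass $\rho(x^i=v)$ was therefore at most $c_t$ at that time. Its own offer then removed at least $c_tg$. Summing over the offers at $i$, the final residual mass on offered tokens is at most

$$(1-F)(1-g).\tag{2}$$

Every other token at $i$ has residual mass below $g/V$. Append offers for $n=\lceil VF\rceil-1$ of these tokens at confidence $1/V$. This is a valid list, because $u+n<V$ and $n/V<F$. Each new offer is accepted with probability $g/V$. We first assign to each one all the residual mass on its token, and then complete the coupling arbitrarily.

There remain $V-u-n\le V(1-F)$ tokens that were never offered at $i$, of total residual mass at most $(1-F)g$. Adding (2) bounds the failure probability by $1-F$. ∎

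*Proof of Theorem 2.* In a coupled run, apply Lemmas 1 and 2 to $\rho_s$ whenever the current block has $k\ge2$ masks. With one mask, predict the corresponding marginal of $\rho_s$, which causes no error.

We have $e_2\le1/2$. For $k\ge3$ we have $e_k\le(\ln k)/k$, because $1-F>(\ln k)/k$ implies $F^k<1/k$. For $B\ge3$,

$$\sum_{k=2}^Be_k\le\frac12+\frac{\ln3}3+\frac{\ln^2B-\ln^23}2<\frac{1+\ln^2B}2.$$

The final strict bound also holds for $B=2$. Taking $\eta$ small gives the mismatch bound.

For Shannon entropy $H$, Fano's inequality, concavity and $\delta\le1/2$ give

$$H(X)-H(Y)\le\sum_iH(X^i\mid Y^i)\le L\big(h(\delta)+\delta\ln V\big).$$

Exchanging $X$ and $Y$ completes the proof. ∎

## D Proofs of the sequence-level bounds

**Theorem 3.**

*(a) If $V=2$ and $\tau=1$, every distribution on $\mathcal V^L$ equals $p_f$ for some $f$.*

*(b) If $V\ge3$ and $B\ge2$, then $\varepsilon(V,B)\ge1/(8BV^{2B+1})$.*

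*(c) For every $V\ge2$ there are $c>0$ and $B_0$ such that $\varepsilon(V,B)\le e^{-cB}$ for all $B\ge B_0$.*

### D.1 Binary vocabulary

By Appendix B.1, it suffices to make one step always correct, for any law of $X$. Let $i_1<\dots<i_k$ be the competing positions. If $X^{i_1}$ is deterministic, predict it with certainty and predict uniformly elsewhere.

Otherwise, put $c_0=1$ and build a covered list from left to right. Given that offer $t$ is reached, let $a_t$ be a most likely value of $X^{i_t}$, with probability $p_t\ge1/2$. Offer it at confidence $c_t=\min\{c_{t-1},p_t\}$, and set $f_{i_t}(a_t\mid s)=c_t$ exactly. Let $t^*$ be the first $t\ge1$ with $c_t=c_k$. Then $c_{t^*}=p_{t^*}$.

**Case 1: $c_k>1/2$.** The leftmost position that draws its offer wins, and it is correct. If no position does, the confidences are $1-c_t$, so the decoder commits the other value at $i_{t^*}$. This is also correct. Since $c_{t^*}=p_{t^*}$, offer $t^*$ is reached and rejected only when $X^{i_{t^*}}\ne a_{t^*}$.

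**Case 2: $c_k=1/2$.** The offers before $t^*$ behave as in Case 1. If none is drawn, position $i_{t^*}$ wins with a uniform value. On that event $X^{i_{t^*}}$ is uniform too, and we couple the two to agree. ∎

### D.2 Lower bound

Put $\gamma=1/(4BV^{B+1})$ and $\epsilon=\gamma V^{-B}/2$. Fix a token $z$, and call the other tokens *common*. Let $\nu(v)=1/V+\gamma$ for common $v$, and give the remaining probability to $z$. The data consist of $B$ copies of one token drawn from $\nu$. Suppose that $\mathrm{TV}(p_f,p_{\rm data})\le\epsilon$.

**The first predictions are almost uniform.** Let $q_i$ be the predictions at the fully masked state. Order all pairs $(i,v)$ by decreasing confidence, then by position, then by token. Let the first pair be $(i^*,a)$, with confidence $1/V+\sigma$, where $\sigma\ge0$. It is committed whenever it is drawn, so the output contains $a$ with at least this probability. Hence

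$$\sigma\le\gamma+\epsilon\le2\gamma.\tag{3}$$

No confidence exceeds $\tau$, so the first step commits only the earliest drawn pair. Let $w(i,v)$ be the law of this pair, and put $w(v)=\sum_iw(i,v)$. The number $w(v)$ lies between the probabilities that the output consists entirely of $v$ and that it contains $v$. Thus $|w(v)-\nu(v)|\le\epsilon$.

**Comparison with uniform draws.** Define $w_0$ in the same way, keeping the order of the pairs but drawing all tokens uniformly. Each $q_i$ is within $V\sigma$ of uniform in total variation, so

$$|w_0(v)-1/V|\le BV\sigma+\epsilon+(V-1)\gamma\le3BV\gamma<V^{-B}.$$

Both $w_0(v)$ and $1/V$ are multiples of $V^{-B}$. Therefore $w_0(v)=1/V$.

**Only $i^*$ commits common tokens.** Fix $(i,v)$. For $j\ne i$, suppose $n_j$ pairs at position $j$ come after $(i,v)$, with total probability $F_j$. Then

$$w(i,v)=q_i(v)\prod_{j\ne i}F_j,\qquad w_0(i,v)=\frac1V\prod_{j\ne i}\frac{n_j}V.$$

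These $n_j$ tokens are the least likely ones at $j$, so $F_j\le n_j/V$. If $i\ne i^*$, the tokens counted at $i^*$ exclude $a$, which gives

$$F_{i^*}\le n_{i^*}\frac{1-1/V-\sigma}{V-1}\le\frac{n_{i^*}}V(1-\sigma).$$

Write $u(v)=\sum_{i\ne i^*}w_0(i,v)$. Using $q_i(v)\le(1+V\sigma)/V$ and summing over $i$,

$$w(v)\le(1+V\sigma)\Big(\frac1V-\sigma u(v)\Big)\le\frac1V+\sigma\big(1-u(v)\big).$$

For common $v$, this and (3) imply $\gamma-\epsilon\le(\gamma+\epsilon)(1-u(v))$. Hence $u(v)<2\epsilon/\gamma=V^{-B}$. Since $u(v)$ is a multiple of $V^{-B}$, it is zero.

**Contradiction.** It follows that $q_{i^*}(v)\ge w(v)\ge1/V+\gamma-\epsilon$ for every common $v$. As $V\ge3$,

$$q_{i^*}(z)\le1/V-2(\gamma-\epsilon).$$

At every other position, the most likely common token has confidence at least

$$\frac{1-1/V-\sigma}{V-1}\ge\frac1V-\frac{\gamma+\epsilon}2>\frac1V-2(\gamma-\epsilon).$$

If $i^*$ draws $z$ and all other positions draw these tokens, a common token $v$ wins away from $i^*$. Then $u(v)\ge V^{-B}$, a contradiction. ∎

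### D.3 Determining tokens without unmasking them

The upper bound needs a way to settle tokens while they remain masked. We use the outcomes of offers elsewhere as a feedback channel, in the spirit of Horstein (1963).

**Lemma 3.** *Start from a state $s_0$ with any law of $X$. Let $I$ be a set of $m\ge1$ positions, and let $W$ be a disjoint set of $n=500V^5m$ masks in the current block. There is a procedure using covered lists on $W$, with confidences below $3/4$, such that:*

*(i) the outcomes of all offers so far can be recovered from $s_0$ and the current contents of $W$;*

*(ii) with probability at least $1-2e^{-m}$, it stops without a miss, and these outcomes determine $X^I$.*

*Proof.* All probabilities in the procedure are conditional on the outcomes of earlier offers. We treat the $mV$ events $\{X^i=v\}$ with $i\in I$ as questions, in a fixed order. Each step addresses the first question $T$ whose probability $\pi$ lies in $(0,1)$. If there is none, we stop.

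**The procedure.** A position of $W$ is *fresh* if no offer there has been reached. Each list consists of a leading offer, followed by plain offers at all other fresh positions. The leading position $j$ is the one *primed* in the previous step, if any, and otherwise the first fresh position. Let $v$ be its most likely token, and put $A=\{X^j=v\}$.

- If $\Pr(A)\ge1/V+1/V^2$, we *probe*. We offer $(j,v)$ at confidence $1/V$, with an acceptance event $S\subseteq A$ chosen below.
- Otherwise, we offer $(j,v)$ at confidence $\Pr(A)<3/4$, with acceptance event $A$. If the offer is rejected, $j$ becomes primed.

A primed position has one token excluded, so another has probability at least $1/(V-1)\ge1/V+1/V^2$. The next step is therefore a probe, with a different token. The procedure fails if a list misses or no leading position is available.

No pair is reached twice. The accepted offer of any past list is thus its first pair that is visible in the current state. Replaying the lists in order proves (i).

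**Progress of a probe.** If $A\cap T$ or $A\setminus T$ has probability at least $1/V$, choose $S$ inside that set. Acceptance then settles $T$.

Otherwise, take $S_1,S_2\subseteq A$, each of probability $1/V$, with $S_1\supseteq A\cap T$ and $S_2\supseteq A\setminus T$. Then

$$\Pr(T\mid S_1)-\Pr(T\mid S_2)=V\big(\Pr(A)-1/V\big)\ge1/V.$$

Choose $S\in\{S_1,S_2\}$ with $|\Pr(T\mid S)-\pi|\ge1/(2V)$. The change in $\pi$ then has variance at least $1/(4V^3)$.

The function $\phi(\pi)=\mathbf 1[0<\pi<1]+\pi(1-\pi)$ is concave on $[0,1]$ and lies in $[0,5/4]$. Since $\pi$ is a martingale, no offer increases $\phi$ in expectation. In both cases above, a probe decreases it in expectation by at least $1/(4V^3)$. From the start of any step, the expected number of further probes on the current question is therefore at most $5V^3$.

**Counting steps.** A step that is not a probe primes a position with probability at least $1/4$. Every priming, except possibly the last, is followed by a probe on the same question. The expected number of further steps on that question is at most $5V^3+4(5V^3+1)\le30V^3$.

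By Markov's inequality, each batch of $60V^3$ steps settles a question or ends the procedure with conditional probability at least $1/2$. Apply Hoeffding's inequality to $4mV$ batches. The procedure starts more than $240V^4m$ steps with probability at most $e^{-mV/2}\le e^{-m}$.

Failure requires that no fresh position remain, so at least $n$ offers must have been reached. Each reached offer is accepted with conditional probability at least $1/V$. By the Chernoff bound, the probability that $n$ offers are reached and fewer than $n/(2V)=250V^4m$ of the first $n$ are accepted is at most $e^{-n/(8V)}\le e^{-m}$. Each acceptance completes a step. Failure thus implies one of these two events, which proves (ii). ∎

### D.4 Upper bound

Choose $\alpha>0$, and then $\beta>0$, sufficiently small in terms of $V$. Put $\ell=\lfloor\alpha B\rfloor$, $r=\lfloor\beta B\rfloor$ and $m=(2\ell+1)V$. For large $B$, we then have $r\ge1$ and

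$$m+500V^5m+r\le B,\qquad500V^5r\le\ell,\qquad\binom BrV^r\le2^\ell.\tag{4}$$

**Memory.** Let $M$ be the first $m$ positions, divided into $2\ell+1$ consecutive groups of size $V$. Identify both $\mathcal V$ and the positions within a group with $\mathbb Z_V$. The *hole* of a group is the position given by the sum of its true tokens.

If only the hole is masked, its token equals its position minus the sum of the visible tokens. If the group is fully visible, its hole can be recomputed. In both cases the state reveals the whole group and the location of its hole. The holes can therefore serve as write-once memory in the sense of Rivest and Shamir (1982).

**Construction.** We describe a coupled run of covered lists, which is abandoned upon any failure. To *write* a token that is already determined, we use a single offer of confidence one. Tokens are written from left to right within each phase.

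1. Determine $X^M$ by Lemma 3, using a fixed set $W$ outside $M$. By (4), at least $r$ masks remain outside $M$.
2. Write all tokens of $M$ except the holes.
3. While more than $r$ masks remain outside $M$, use the list of plain offers at all those masks.
4. Determine the remaining $r$ tokens outside $M$ by Lemma 3, taking $W$ among the first $\ell$ holes.
5. Encode their positions and values in $\ell$ bits by a fixed injection, which exists by (4). Among the next $\ell$ holes, write those whose bit is one. Then write the last hole.
6. Write the remaining tokens outside $M$, reading them from this code.
7. Write the remaining holes.

**The list depends only on the state.** Four cases cover all states of the run.

- If some group has at least two masks, we are in phase 1 or 2. Lemma 3(i) recovers the history of phase 1, including whether it has ended.
- Otherwise, all holes and their values are known. If no mask lies outside $M$, we are in phase 7. If more than $r$ do, we are in phase 3, whose list requires only $\rho_s$.
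- If between $1$ and $r$ masks lie outside $M$ and the last hole is masked, we are in phase 4 or 5. Remasking all holes recovers the state at which phase 4 began, and Lemma 3(i) recovers its history.
- If between $1$ and $r$ masks lie outside $M$ and the last hole is visible, we are in phase 6. The code is intact and correct on every path reaching this state.

In phases 1 and 4, the state and the history since the start of the phase determine each other. The conditional laws used in Lemma 3 are therefore the laws $\rho_s$ of the coupled run.

**Error.** Every accepted offer is correct, so a run that is not abandoned ends at $X$. The probability of abandonment is at most

$$\zeta=2e^{-m}+B(1-1/V)^r+2e^{-r}.$$

Let $\mu_0(x)\le p_{\rm data}(x)$ be the probability of ending at $x$. Implement every list by Lemma 1, and predict uniformly at unused states. By the induction in Appendix B.1, $\liminf_{\eta\to0}p_f(x)\ge\mu_0(x)$ for every $x$. Since $\mu_0$ has mass at least $1-\zeta$, we obtain $\varepsilon(V,B)\le\zeta$. Both $m$ and $r$ grow linearly in $B$, which proves (c). ∎

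**Remark.** Over several blocks, applying (c) conditionally on the earlier blocks gives infimal error at most $(L/B)e^{-cB}$. Conversely, take independent copies of the data in Appendix D.2. For any model, each conditional block law has Bhattacharyya coefficient at most $\sqrt{1-\epsilon^2}$ with its target. The total variation is then at least $1-(1-\epsilon^2)^{L/(2B)}$, which tends to one as $L\to\infty$.

### D.5 Diffusion loss

**Corollary 1.** *For each $V$ there is a constant $C$ such that the following holds for all sufficiently large $L=B$. For any distributions $p_{\rm data}$ and $\mu$, some model satisfies*

$$\mathrm{TV}(p_f,\mu)\le2/B,\qquad\mathcal L_{\rm DLM}(f)\le\min_{f'}\mathcal L_{\rm DLM}(f')+C\sqrt B\ln B.$$

*Proof.* Apply Appendix D.4 to $\mu$. Call a state *special* if each of the first $\ell$ groups has at most one mask, or the last $\ell$ groups are fully masked. Phase 2 proceeds from left to right, so every state of the construction is special.

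On special states, mix the constructed predictions with the uniform distribution, giving the latter weight $B^{-3}$. Elsewhere, use the standard optimum for $p_{\rm data}$. Mixing preserves the order of confidences and raises none above $\tau$. A run makes at most $B^2$ draws, so mixing changes some draw with probability at most $1/B$. For small $\eta$ and large $B$, the error argument above gives $\mathrm{TV}(p_f,\mu)\le2/B$.

The loss can be written as

$$\mathcal L_{\rm DLM}(f)=\sum_i\int_0^1\mathbb E\big[-\ln f_i(x_0^i\mid x_t)\mid x_t^i=\texttt{MASK}\big]\,dt.$$

Given that $i$ is masked at level $t$, the state is special with probability at most $(1-t^2)^{\ell-1}+t^{\ell-1}$. This integrates to $O(\ell^{-1/2})$. On special states each token costs at most $\ln(VB^3)$, and on other states there is no excess loss. Summing over $i$ proves the bound. ∎

## E Proof of exactness under noise

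**Theorem 4.** *Fix $\theta>0$. Suppose each step commits the single draw maximizing $\ln f_i(y^i\mid s)+\theta\xi_i$, where the $\xi_i$ are fresh independent standard Gumbel variables. Let $\Phi(p)$ be the output distribution of the standard optimum for $p$. For every $V$, $B$, $L$ and $p_{\rm data}$, there is a distribution $p$ with the same support such that $\Phi(p)=p_{\rm data}$.*

*Proof.* Along any order of revealing $x$, the probabilities of drawing its tokens multiply to $p(x)$ by the chain rule. Hence $\Phi(p)(x)=0$ if $p(x)=0$, and otherwise

$$\Phi(p)(x)=p(x)\sum_{\text{orders}}\ \prod_{t=1}^La_t.\tag{5}$$

The sum is over orders compatible with the blocks, and $a_t\in(0,1]$ is the probability that the $t$-th token wins given that it is drawn.

Given the draws, each wins with probability proportional to its confidence raised to the power $1/\theta$. Thus $a_t$ is continuous in $p$ wherever $p(x)>0$. The bound $\Phi(p)(x)\le L!\,p(x)$ from (5) gives continuity at the remaining points. Therefore $\Phi$ is continuous and preserves supports.

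We use the lemma of Knaster et al. (1929): if closed subsets of a simplex are indexed by its vertices, and each face is covered by the sets indexed by that face's vertices, then all the sets have a common point. Take

$$C_x=\{p:\Phi(p)(x)\ge p_{\rm data}(x)\}.$$

If $p$ is supported in $S$, then $\sum_{x\in S}\Phi(p)(x)=1\ge p_{\rm data}(S)$, so $p\in C_x$ for some $x\in S$. The lemma gives a $p$ with $\Phi(p)\ge p_{\rm data}$ pointwise. Both sides sum to one, so they are equal. ∎
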